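\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}

\title{Multiscale detection of relevant changes: the exact detection boundary at every mean function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drift in the mean of a time series is called relevant if it leaves a tolerance band around the average of a reference period. Bastian and Dette (2025) test for such a drift by scanning local means with the classical multiscale penalty. That penalty is designed for a mean that runs along the edge of the band. We show that their limit theorem fails if the mean touches the edge at a single point, and that their tests then miss the optimal detection rate.

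We determine the correct penalty for an arbitrary mean function and replace it by an explicit function of the ordered scan statistics. The resulting test keeps its asymptotic level uniformly and needs no regularity of the mean after the reference period. At every null function and for every admissible duration of an excursion it attains the detection boundary of an oracle that knows both, up to an additive $o(1)$ when this boundary diverges. At a peak of order $\kappa$ it attains the optimal rate $n^{-\kappa/(2\kappa+1)}$, with no logarithmic factor.
\end{abstract}

\section{Introduction}

Whether the mean of a time series has moved is a basic question of change point analysis. We study it in the model
\begin{equation}\label{model}
X_i=\mu(i/n)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with an unknown function $\mu:[0,1]\to\R$ and centered stationary errors. Most of the work since Page (1955) asks whether $\mu$ is constant and takes step functions as alternatives; see Aue and Horv\'ath (2013) and Frick et al.\ (2014).

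The mean of a temperature record or of a production process is hardly ever constant. It is then more useful to ask whether the mean has left a tolerance band. For $0<t_0<1$ and $\Delta>0$ this leads to the hypotheses
\begin{equation}\label{hyp}
H_0(\Delta):d_\infty\le\Delta\qquad\text{vs}\qquad H_1(\Delta):d_\infty>\Delta,
\end{equation}
where
\[
d_\infty=\sup_{t\in[t_0,1]}|\mu(t)-\mu_0^{t_0}|,\qquad \mu_0^{t_0}=\frac1{t_0}\int_0^{t_0}\mu(t)\,dt .
\]
B\"ucher et al.\ (2021) tested \eqref{hyp} by local linear smoothing, and Heinrichs (2026) extended their method to a time-varying long run variance. Both need a bandwidth, a twice differentiable mean and conditions on its shape near the extremal set.

Bastian and Dette (2025), abbreviated BD, need only a piecewise Lipschitz mean. Let $\hat\mu_I$ be the sample mean over a window $I$ and $\hat\mu_0$ the sample mean over the reference period. They consider
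\begin{equation}\label{BD}
\hat T_{n,\Delta}=\max_{|I|\ge c_n}\Big\{\sqrt{|I|}\big(|\hat\mu_I-\hat\mu_0|-\Delta\big)-\Gamma_n(|I|)\Big\},\qquad \Gamma_n(c)=\sqrt{2\log(en/c)} .
\end{equation}
Their main result (BD, Theorem 2.2) states that $\hat T_{n,\Delta}$ has a continuous limit distribution whenever $d_\infty=\Delta$, and diverges to $-\infty$ or $\infty$ for fixed $\mu$ with $d_\infty<\Delta$ or $d_\infty>\Delta$. From it they derive a conservative test and a bootstrap test.

The penalty $\Gamma_n(c)$ goes back to D\"umbgen and Spokoiny (2001). It is optimal for detecting a signal on a flat background (Chan and Walther, 2013); for recent multiscale theory with dependent errors see K\"ohne and Mies (2025). But the hypothesis $H_0(\Delta)$ is composite, and $\Gamma_n(c)$ charges for all $n/c$ windows of length $c$, including those in which the mean is far inside the band. As a result $\hat T_{n,\Delta}$ tends to $-\infty$ at an isolated extremum even though $d_\infty=\Delta$, so the limit theorem of BD does not hold as stated. Both of their tests lose a logarithmic factor there (Proposition \ref{prop:BD}).

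\textbf{This paper} replaces $\Gamma_n(c)$ by a smaller quantity $\Gamma_n(\mu,c)$ and shows that it governs the problem for every mean function. Under the null hypothesis it is the size of the scan statistic over windows of length at least $c$ (Theorem \ref{thm:null}). Our main result, Theorem \ref{thm:main}, gives a uniformly valid test that is consistent as soon as the standardized excess over such a window exceeds $\Gamma_n(\mu,c)$ by a diverging amount. No test has a lower detection boundary, even if it is told the null function and the duration (Theorem \ref{thm:opt}). The errors are as in BD, while the mean is arbitrary after $t_0$ and may depend on $n$. At a quadratic peak, the situation in the simulations of BD, the detectable excess falls from $(\log n/n)^{2/5}$ to the optimal order $n^{-2/5}$. The test is not asymptotically exact on the whole boundary $d_\infty=\Delta$, and we prove that no test with its power can be (Theorem \ref{thm:exact}).

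Related problems arise for conditional moment inequalities. The multiscale tests of Armstrong and Chan (2016) and Chetverikov (2018) have rates with a logarithmic factor. Armstrong (2015) avoids that factor at finitely many quadratic contact points, with a pointwise calibration tailored to this geometry. Our construction builds on the idea of discarding unpromising statistics and correcting only for the remaining ones. It is due to Zhao et al.\ (2019) and Ellis et al.\ (2020), and Tian and Ramdas (2021) gave a sequential version. Adaptation to an effective number of competitors is also the subject of a recent preprint on the winner's curse (arXiv:2612.38403). Our use of positive dependence is in the spirit of Benjamini and Yekutieli (2001). The main new tools are an inequality that justifies discarding for maxima over overlapping windows (Lemma \ref{lem:shift}) and a bound showing that the number of scales costs nothing (Lemma \ref{lem:scales}).

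\section{Multiscale detection with an adaptive penalty}

We work in model \eqref{model} under the following conditions.

\begin{assumption}\leavevmode
\begin{enumerate}
\item[(A1)] The sequence $(\epsilon_i)$ is centered and stationary. There are $\sigma>0$, $0<p<1/2$, a standard Brownian motion $B$ and an almost surely finite $C_0$ with
$|\sum_{i\le k}\epsilon_i-\sigma B(k)|\le C_0k^{1/2-p}$ for all $k$.
\item[(A2)] The mean belongs to the class $\mathcal M_V$ of functions whose total variation on $[0,t_0]$ is at most a fixed constant $V$.
\end{enumerate}
\end{assumption}

Condition (A1) is the one used by BD. Condition (A2) concerns only the reference period, and every piecewise Lipschitz function satisfies it for some $V$. We fix a minimal scale $c_n$ and an estimator $\hat\sigma$ such that
\begin{equation}\label{tuning}
c_n=o(n),\qquad \frac{n^{1-2p}\log n}{c_n}\to0,\qquad \hat\sigma=\sigma+o_\P(1/\log n)\ \text{ uniformly over }\mathcal M_V .
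\end{equation}
The condition on $c_n$ has one more logarithm than in BD. Section \ref{sec:var} constructs a suitable $\hat\sigma$ from (A1) and (A2) alone. These conditions are in force throughout. The letter $c=c(n)$ denotes an arbitrary sequence of integers with $c_n\le c\le n-k_0$, where $k_0=\lfloor nt_0\rfloor$.

A \emph{window} is a set $I=(j,k]=\{j+1,\dots,k\}$ with $k_0\le j<k\le n$, and $\I_c$ is the set of windows of length at least $c$. Let $\bar\mu_I=\E\hat\mu_I$, $\hat\mu_0=k_0^{-1}\sum_{i\le k_0}X_i$ and $v_I=(1/|I|+1/k_0)^{1/2}$. For $s\in\{-1,1\}$ define the standardized excess and its population version by
\[
Z_I^s=\frac{s(\hat\mu_I-\hat\mu_0)-\Delta}{\hat\sigma v_I},\qquad
m_I^s=\frac{s(\bar\mu_I-\mu_0^{t_0})-\Delta}{\sigma v_I},\qquad m_I=\max_s m_I^s .
\]
The strength of the signal at durations of at least $c$ is
\[
D_n(\mu,c)=\max_{I\in\I_c}m_I .
\]
To measure the competing noise, call a family of disjoint windows a \emph{packing}, put $\psi(x)=\exp(-x_+^2/2)$ with $x_+=\max(x,0)$, and define
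\begin{align}
W(\tau,c)&=\max_{\text{packings }\mathcal P\subset\I_c}\ \sum_{I\in\mathcal P}\psi(\tau-m_I),\notag\\
\Gamma_n(\mu,c)&=\min_{\tau\ge0}\sqrt{\tau^2+2\log\big(1+W(\tau,c)\big)}.\label{Gamma}
\end{align}
Thus $W(\tau,c)$ is an effective number of windows whose statistic can reach the height $\tau$. Since $W\le n/c$, we always have $\Gamma_n(\mu,c)\le\Gamma_n(c)$. Our first result shows that \eqref{Gamma} is the correct centering everywhere in the null hypothesis.

\begin{theorem}\label{thm:null}
Let $\mu_n\in\mathcal M_V$ be any sequence satisfying $H_0(\Delta)$. Then
\[
\max_s\max_{I\in\I_c}(Z_I^s)_+=\Gamma_n(\mu_n,c)+O_\P(1).
\]
If $\Gamma_n(\mu_n,c)\to\infty$, the remainder is $o_\P(1)$.
\end{theorem}

For an empirical version of \eqref{Gamma} we group windows of similar length and position into the \emph{cells}
\[
Q_{\ell,r}=\big\{(j,k]:\ 2^\ell\le k-j<2^{\ell+1},\ r2^\ell\le j<(r+1)2^\ell\big\},\qquad \ell,r=0,1,\dots
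\]
For each cell $Q$ that meets $\I_c$ compute $\max_{I\in Q\cap\I_c}(Z_I^s)_+^2$. Arrange these numbers as $Y^s_{(1)}(c)\ge Y^s_{(2)}(c)\ge\dots$ and continue the list with zeros. With $g(z)=z_+^2-16\log(1+z_+^2)$, the penalty and the test statistic are
\begin{align}
\hat\Gamma_n^s(c)^2&=\min_{r\ge1}\big\{Y^s_{(r)}(c)+2\log r\big\},\notag\\
\hat S_{n,\Delta}&=\max_s\max_{I\in\I_{c_n}}\big\{g(Z_I^s)-\hat\Gamma_n^s(|I|)^2\big\}.\label{stat}
\end{align}
For $\alpha\in(0,1)$ we reject $H_0(\Delta)$ if
\begin{equation}\label{test}
\hat S_{n,\Delta}\ge 2\log(2/\alpha).
\end{equation}
We say that tests $\phi_n$ have \emph{uniform level} $\alpha$ if $\limsup_n\sup_\mu\E_\mu\phi_n\le\alpha$, where the supremum runs over all $\mu\in\mathcal M_V$ satisfying $H_0(\Delta)$. The standard normal distribution function is denoted by $\Phi$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(1)] For every $q>0$,
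\[
\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal M_V,\ d_\infty\le\Delta}\P_\mu(\hat S_{n,\Delta}\ge q)\le2e^{-q/2}.
\]
Hence the test \eqref{test} has uniform level $\alpha$. The same bound holds over all of $\mathcal M_V$ if the maximum in \eqref{stat} is restricted to the pairs $(s,I)$ with $m_I^s\le0$. For fixed $\mu$ with $d_\infty<\Delta$ the rejection probability tends to $0$.
\item[(2)] For every sequence $\mu_n\in\mathcal M_V$ with $D_n(\mu_n,c)\to\infty$,
\[
\P_{\mu_n}\big(\hat S_{n,\Delta}\ge2\log(2/\alpha)\big)\ge\Phi\big(D_n(\mu_n,c)-\Gamma_n(\mu_n,c)\big)-o(1).
\]
\end{enumerate}
\end{theorem}

If $c$ is proportional to $n$, then $\Gamma_n(\mu_n,c)$ is bounded. So the test is consistent whenever the mean lies above the band, or below it, by at least $\beta_n$ on a fixed interval and $\sqrt n\beta_n\to\infty$. This covers fixed alternatives and the parametric rate obtained by BD.

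Part (2) cannot be improved at any null function. Let $\mathcal B_n(\mu,c,\theta)$ be the set of functions $\nu$ for which there is a window $I=(j,k]\in\I_c$ such that $\nu=\mu$ outside $[(j+1)/n,k/n]$ and $m_I(\nu)\ge\theta$. These are the excursions from $\mu$ of standardized height at least $\theta$ and duration at least $c$, at an unknown place.

\begin{theorem}\label{thm:opt}
Let the errors be independent $\mathcal N(0,\sigma^2)$ variables, let $\mu_n\in\mathcal M_V$ be any sequence satisfying $H_0(\Delta)$, and let $\theta_n>0$. Write $\pi_n(\phi_n)$ for the infimum of the power of $\phi_n$ over $\mathcal B_n(\mu_n,c,\theta_n)$. The tests $\phi_n$ may depend on $\mu_n$, $c$, $\theta_n$ and $\sigma$.
\begin{enumerate}
\item[(1)] Tests of uniform level $\alpha$ with $\pi_n(\phi_n)\to1$ exist if and only if $\theta_n-\Gamma_n(\mu_n,c)\to\infty$. In that case \eqref{test} is such a test.
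\item[(2)] Let $\Gamma_n(\mu_n,c)\to\infty$ and $\theta_n=\Gamma_n(\mu_n,c)+x$ with $x\in\R$. If $\limsup_n\E_{\mu_n}\phi_n\le\alpha$, then
\[
\limsup_n\pi_n(\phi_n)\le\alpha+(1-\alpha)\Phi(x),
\]
while the test \eqref{test} has $\liminf_n\pi_n\ge\Phi(x)$ for every $\alpha$. The smallest possible sum of errors $\E_{\mu_n}\phi_n+1-\pi_n(\phi_n)$ tends to $1-\Phi(x)$. The test \eqref{test} attains this limit if $\alpha=\alpha_n\to0$ slowly enough.
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item[(1)] The minimization over $\tau$ matters. Suppose that $\mu_n-\mu_0^{t_0}$ is constant after $t_0$, with $m_I=-a_n\le0$ for $|I|=c$. Then $W(\tau,c)=N\psi(\tau+a_n)$ with $N=\lfloor(n-k_0)/c\rfloor$. The functions $e^{\tau^2/2}$ and $e^{\tau^2/2}W(\tau,c)$ are monotone in opposite directions and agree at $\tau_n=\sqrt{2\log N}-a_n$. Hence $\Gamma_n(\mu_n,c)=\tau_n+o(1)$ if $\tau_n\to\infty$. For $a_n=0$ this is the classical penalty.
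\item[(2)] By Theorem \ref{thm:main}(1), with asymptotic probability at least $1-\alpha$ every window that causes a rejection contains a relevant deviation. The proof is uniform in $\Delta\ge0$. So the infimum of the thresholds that are not rejected is a uniformly valid lower confidence bound for $d_\infty$.
\item[(3)] The results are asymptotic, and the constants in \eqref{stat} have not been optimized. For $\alpha=0.05$ a rejection requires $Z_I^s>8.7$, and we claim no advantage in small samples. Since the power bound holds for every $\alpha$, one can give \eqref{test} a small part of the level and spend the rest on any other valid test.
\end{enumerate}
\end{remark}

\section{Relevant deviations at an isolated extremum}

We now specialize to a mean that leaves the band at a single peak. Write $d_n(t)$ for $\mu_n(t)$ minus its reference average. Fix $t_1\in(t_0,1]$, $\kappa>0$ and $A\ge1$, let $0\le\delta_n\to0$, and suppose that for $t\in[t_0,1]$
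\begin{equation}\label{peak}
\begin{aligned}
|d_n(t)|&\le\Delta+A\delta_n-|t-t_1|^\kappa/A,\\
d_n(t)&\ge\Delta+\delta_n\qquad\text{if }|t-t_1|^\kappa\le\delta_n/A .
\end{aligned}
\end{equation}
Then $d_\infty-\Delta$ is of order $\delta_n$.

\begin{theorem}\label{thm:peak}
Let $\mu_n\in\mathcal M_V$ satisfy \eqref{peak}.
\begin{enumerate}
\item[(a)] If $n^{\kappa/(2\kappa+1)}\delta_n\to\infty$ and $c_n=O(n^{2\kappa/(2\kappa+1)})$, the power of \eqref{test} tends to $1$.
\item[(b)] If $n^{\kappa/(2\kappa+1)}\delta_n$ is bounded and the errors are independent and Gaussian, no test of uniform level $\alpha$ has power tending to $1$.
\item[(c)] If $\delta_n=0$, $d_n(t)\ge\Delta-A|t-t_1|^\kappa$ and $N_n=nc^{-1-1/(2\kappa)}\to\infty$, then $\Gamma_n(\mu_n,c)=\sqrt{2\log N_n}+o(1)$.
\end{enumerate}
\end{theorem}

The condition on $c_n$ in (a) is compatible with \eqref{tuning} if $p>1/(4\kappa+2)$, and one choice of $c_n$ then serves all larger $\kappa$. Thus not knowing the place and the order of the peak costs nothing in the rate, not even an iterated logarithm. Part (c) and Theorem \ref{thm:opt} give the exact boundary for shorter excursions near a peak.

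The statistic \eqref{BD} behaves differently. As in the proofs of BD we take $\sigma=1$.

\begin{proposition}\label{prop:BD}
Let $\sigma=1$ and let $\mu_n\in\mathcal M_V$ satisfy \eqref{peak} with $\delta_n=o\big((\log n/n)^{\kappa/(2\kappa+1)}\big)$. For every $c_n$ with $n^{1-2p}/c_n\to0$ we have $\hat T_{n,\Delta}\to-\infty$ in probability. The tests (2.13) and (2.15) of BD, used with any stochastically bounded variance estimate, reject with probability tending to $0$.
\end{proposition}

The function $\mu(t)=\Delta(1-(1-t)^2)\mathbf 1\{t>t_0\}$ is piecewise Lipschitz, has $d_\infty=\Delta$ and satisfies \eqref{peak} with $\delta_n=0$. It is therefore a counterexample to Theorem 2.2(1) of BD and to the exact level asserted in their Theorem 2.6. The validity of their conservative test is not affected.

One may ask for a different calibration that is exact on the whole boundary. The next result shows that this would rule out the optimal rate. Andrews (2012) proved a related statement for similar tests of finitely many moment inequalities. Here exactness is required only pointwise and asymptotically.

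\begin{theorem}\label{thm:exact}
Let the errors be independent and Gaussian. Suppose that $\E_\mu\phi_n\to\alpha$ for every piecewise Lipschitz $\mu$ with $d_\infty=\Delta$. Then there are piecewise Lipschitz $\mu_n\in\mathcal M_V$ that satisfy \eqref{peak} with $\kappa=2$ and $n^{2/5}\delta_n\to\infty$, and for which $\E_{\mu_n}\phi_n\to\alpha$.
\end{theorem}

\section{Proofs}

The letter $C$ denotes constants that do not depend on $n$, $c$, $\tau$ or the mean function, and $n$ is assumed large. Let $\eta_i=B(i)-B(i-1)$, with averages $\bar\eta_I$ over $I$ and $\bar\eta_0$ over $\{1,\dots,k_0\}$. Put
\[
\xi_I=(\bar\eta_I-\bar\eta_0)/v_I\sim\mathcal N(0,1),\qquad\tilde Z_I^s=m_I^s+s\xi_I .
\]
Let $N^s(\tau,c)$ be the number of cells that contain a window $I\in\I_c$ with $\tilde Z_I^s\ge\tau$. Finally write $[z]=\min(z_+,4\sqrt{\log n})$.

\subsection{Proof of Theorems \ref{thm:null} and \ref{thm:main}}

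The argument rests on five lemmas, which are proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{lem:approx}
Uniformly over $\mathcal M_V$,
\begin{equation}\label{approx}
Z_I^s=\frac\sigma{\hat\sigma}(\tilde Z_I^s+e_I^s),\qquad\max_s\max_{I\in\I_{c_n}}|e_I^s|=o_\P\big((\log n)^{-1/2}\big).
\end{equation}
Let $\Omega_n$ be the event that $|\xi_I|\le3\sqrt{\log n}$ and $|[Z_I^s]^2-[\tilde Z_I^s]^2|\le1$ for all $s$ and all $I\in\I_{c_n}$. Then $\P(\Omega_n)\to1$ uniformly over $\mathcal M_V$.
\end{lemma}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. For a window of any length let
\[
h_I=v_I^{-1}\big(\mathbf 1_I/|I|+\mathbf 1_{\{1,\dots,k_0\}}/k_0\big).
\]
This is a unit vector with nonnegative entries. For fixed $s$ put $x_i=-s\eta_i$ if $i\le k_0$ and $x_i=s\eta_i$ otherwise. Then $x$ has law $\gamma$ and $s\xi_I=\langle h_I,x\rangle$.

\begin{lemma}\label{lem:shift}
Let $Q$ be a cell, $u\ge6$, $\tau\ge0$ and $u^2-\tau^2\ge2$. Let $F,F'$ be Borel sets such that $F\subset\{x:\max_{I\in Q}\langle h_I,x\rangle\ge u\}$ and $F-(u-\tau)h_J\subset F'$ for every window $J$. Then
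\[
\gamma(F)\le e^7u^8e^{-(u^2-\tau^2)/2}\,\gamma(F').
\]
\end{lemma}

\begin{lemma}\label{lem:count}
For $u,\tau$ as in Lemma \ref{lem:shift}, every $\mu$, every $s$ and every $K>0$,
\[
\P\big(\exists I:\ m_I^s\le0,\ \tilde Z_I^s\ge u,\ N^s(\tau,|I|)\le K\big)\le Ke^7u^8e^{-(u^2-\tau^2)/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:scales}
For every $\mu$, every $s$, $\tau\ge0$ and $0<\delta\le1$,
\[
\E N^s(\tau+\delta,c)\le C\delta^{-8}\big(1+\tau+D_n(\mu,c)_+\big)^2\,W(\tau,c).
\]
\end{lemma}

\begin{lemma}\label{lem:pack}
Let $\mu_n$ satisfy $H_0(\Delta)$, let $\Gamma=\Gamma_n(\mu_n,c)\to\infty$ and fix $\varepsilon>0$. Put $b_I=\Gamma-\varepsilon-m_I\ge\Gamma-\varepsilon$. There are packings $\mathcal P_n\subset\I_c$ such that $|I|/k_0\le b_I^{-2}$ for all $I\in\mathcal P_n$ and $w_n=\sum_{I\in\mathcal P_n}e^{-b_I^2/2}\to\infty$.
\end{lemma}

For $I\in\mathcal P_n$ let $s_I$ be a sign with $m_I^{s_I}=m_I$. The variables $\zeta_I=s_I\sqrt{|I|}\,\bar\eta_I$ are independent and standard normal.

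\begin{proof}[\bf Proof of Theorem \ref{thm:null}]
By Lemma \ref{lem:approx} it suffices to consider $\tilde M=\max_s\max_{I\in\I_c}(\tilde Z_I^s)_+$. Write $\Gamma=\Gamma_n(\mu_n,c)$. Since all $m_I\le0$, the function $e^{\tau^2/2}W(\tau,c)$ is nonincreasing on $[0,\infty)$. The minimizer in \eqref{Gamma} is at most $\Gamma$, and there this function is at most $e^{\Gamma^2/2}$. Hence $W(\Gamma+y,c)\le e^{-y\Gamma-y^2/2}$ for $y>0$. Lemma \ref{lem:scales} with $\delta=\min(y,1)$ gives
\[
\P(\tilde M\ge\Gamma+2y)\le C\delta^{-8}(1+\Gamma+y)^2e^{-y\Gamma-y^2/2}.
\]
This tends to $0$ uniformly in $\Gamma$ as $y\to\infty$, and for fixed $y$ as $\Gamma\to\infty$.

For the lower bound we may pass to subsequences. As $\tilde M\ge0$, only the case $\Gamma\to\infty$ needs proof. We have $1-\Phi(b-\varepsilon)\ge e^{-b^2/2}$ for large $b$. By Lemma \ref{lem:pack}, with probability at least $1-e^{-w_n}$ some $I\in\mathcal P_n$ has $\zeta_I\ge b_I-\varepsilon$. For this window
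\[
s_I\xi_I=\frac{\zeta_I-s_I\sqrt{|I|}\,\bar\eta_0}{\sqrt{1+|I|/k_0}}\ge b_I-\varepsilon-\frac{1+\sqrt{k_0}|\bar\eta_0|}{b_I}.
\]
Thus $\tilde M\ge\Gamma-2\varepsilon-o_\P(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
(1) Work on $\Omega_n$. Suppose that $m_I^s\le0$ and
\[
g(Z)\ge q+Y+2\log r,\qquad\text{where }Z=Z_I^s,\quad Y=Y_{(r)}^s(|I|).
\]
Since $y\le16\log(1+y)$ on $[0,60]$, we have $Z>\sqrt{60}$. As $\tilde Z_I^s\le3\sqrt{\log n}$, the truncation $[\,\cdot\,]$ changes neither $Z$ nor $\tilde Z_I^s$. So the integer $b=\lfloor(\tilde Z_I^s)^2/2\rfloor$ satisfies $b\ge29$ and $Z^2-3<2b\le Z^2+1$. Let $a\ge1$ be the integer with $Y+1<2a\le Y+3$. Then
\[
2(b-a)>Z^2-Y-6\ge q+2\log r+16\log(2b)-6 .
\]
Therefore $a<b$ and $r\le K_{a,b}:=e^{b-a+3-q/2}(2b)^{-8}$.

Every $J\in\I_{|I|}$ with $\tilde Z_J^s\ge\sqrt{2a}$ has $(Z_J^s)_+^2\ge2a-1>Y$. Hence $N^s(\sqrt{2a},|I|)<r$, and the event of Lemma \ref{lem:count} occurs with $u=\sqrt{2b}$, $\tau=\sqrt{2a}$ and $K=K_{a,b}$. For given $(s,a,b)$ that event has probability at most $e^{10-q/2}(2b)^{-4}$. For each $b$ there are fewer than $2b$ pairs $(s,a)$, so the union has probability at most
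\[
e^{10-q/2}\sum_{b\ge29}(2b)^{-3}\le\frac{e^{10-q/2}}{16\cdot28^2}<2e^{-q/2}.
\]
This proves the bound for the restricted maximum. Under $H_0(\Delta)$ all $m_I^s\le0$, so there is no restriction.

If $\mu$ is fixed and $d_\infty<\Delta$, then $-D_n(\mu,c_n)$ is at least of order $\sqrt{c_n}$. On $\Omega_n$ all $\tilde Z_I^s$ with $I\in\I_{c_n}$ are then negative, so $(Z_I^s)_+^2\le1$ and $\hat S_{n,\Delta}\le0$.

(2) Write $D=D_n(\mu_n,c)=m_I^s$ with $I\in\I_c$. Put $\Gamma=\Gamma_n(\mu_n,c)$ and $G=\max(\Gamma,D/2)\to\infty$. Let $\tau\le\Gamma$ be a minimizer in \eqref{Gamma}. Lemma \ref{lem:scales} gives $\E N^s(\tau+1/G,c)\le CG^{10}W(\tau,c)$. By Markov's inequality, with probability tending to one,
\[
r:=N^s(\tau+1/G,c)+1\le G^{11}\big(1+W(\tau,c)\big).
\]
On $\Omega_n$ we have $Y_{(r)}^s(c)\le(\tau+1/G)^2+1\le\tau^2+4$, because $\tau^2+4<16\log n$. Since $\hat\Gamma_n^s$ is nonincreasing,
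\[
\hat\Gamma_n^s(|I|)^2\le\hat\Gamma_n^s(c)^2\le G^2+4+22\log G .
\]
Fix $\varepsilon>0$. The function $g$ increases on $[4,\infty)$, and $g(G+\varepsilon)-G^2-22\log G\to\infty$. So the power is at least $\P(Z_I^s\ge G+\varepsilon)-o(1)$.

Along subsequences with $D\le3\sqrt{\log n}$, \eqref{approx} gives $Z_I^s=D+s\xi_I+o_\P(1)$. The last probability is then $\Phi(\min(D-\Gamma,D/2)-\varepsilon)+o(1)$. Along subsequences with $D>3\sqrt{\log n}$ we have $G=D/2$ and $Z_I^s/D\to1$ in probability, so it tends to $1$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\subsubsection{Proof of Lemmas \ref{lem:approx}--\ref{lem:pack}}\label{sec:lemmas}

\begin{proof}[\bf Proof of Lemma \ref{lem:approx}]
By (A2), $|\E\hat\mu_0-\mu_0^{t_0}|\le2V/k_0$. Since $v_I\ge\max(|I|^{-1/2},k_0^{-1/2})$, condition (A1) gives
\[
\sigma|e_I^s|\le\frac{2C_0n^{1/2-p}}{\sqrt{c_n}}+\frac{C_0n^{1/2-p}+2V}{\sqrt{k_0}} .
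\]
Now \eqref{approx} follows from \eqref{tuning}. For $\rho>0$ and real $z,e$ we have $|[\rho(z+e)]-[z]|\le|e|+4|\rho-1|\sqrt{\log n}$. Hence $\max_{s,I}|[Z_I^s]^2-[\tilde Z_I^s]^2|=o_\P(1)$. The claim for $\xi_I$ is a union bound over at most $n^2$ windows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:shift}]
Put $t=u-\tau$, so that $1/u\le t\le u$, and $y=u-(5u+17/t)/u^2$. Then $y\ge u-22/u>0$. Let $L$ be the power of two with $u^4\le L<2u^4$. Write $Q=Q_{\ell,r}$ and $w=2^\ell/L$. We first find families of windows $\mathcal J_0,\mathcal J_1,\dots$ with $|\mathcal J_0|\le(L+1)^2$ and $|\mathcal J_i|\le3L2^i$ for $i\ge1$, such that
\begin{equation}\label{cover}
F\subset\bigcup_{i\ge0}\bigcup_{J\in\mathcal J_i}\{x:\langle h_J,x\rangle\ge y+i/t\}.
\end{equation}
If $w\le1$, then $|Q|\le L^2$ and we take $\mathcal J_0=Q$ and the other families empty.

Otherwise, for $I\in Q$ let $I'=(j',k']$ be its largest subwindow with $j'$ and $k'$ divisible by $w$. There are at most $L+1$ values of $j'$ and at most $L+1$ values of $k'-j'$. Let $\mathcal J_0$ be the set of these subwindows. The remainder $I\setminus I'$ is a disjoint union of dyadic blocks, with at most two of each length $w2^{-i}$, $i\ge1$. Let $\mathcal J_i$ collect the blocks of length $w2^{-i}$ that occur. They lie in $(r2^\ell,(r+3)2^\ell]$, so there are at most $3L2^i$ of them.

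The vector $|I|v_Ih_I$ is additive over disjoint unions. So $h_I=\sum_Jq_Jh_J$, where $J$ runs over the pieces of $I$ and $0<q_J=|J|v_J/(|I|v_I)\le\sqrt{|J|/|I|}$. If $x$ lies in none of the sets in \eqref{cover}, then for every $I\in Q$
\[
\langle h_I,x\rangle<y+\frac2{u^2}\sum_{i\ge1}2^{-i/2}(y+i/t)\le y+\frac{5u+17/t}{u^2}=u .
\]
This proves \eqref{cover}.

For $J\in\mathcal J_i$ let $F_J$ be the part of $F$ in the corresponding set of \eqref{cover}. Translating the Gaussian density gives
\[
\gamma(F')\ge\gamma(F_J-th_J)=\int_{F_J}e^{t\langle h_J,x\rangle-t^2/2}\,d\gamma(x)\ge e^{ty-t^2/2+i}\gamma(F_J).
\]
Moreover $ty-t^2/2=(u^2-\tau^2)/2-(5ut+17)/u^2\ge(u^2-\tau^2)/2-5.5$. Since $L\ge6^4$,
\[
\sum_{i\ge0}|\mathcal J_i|e^{-i}\le(L+1)^2+9L\le1.01L^2\le e^{1.5}u^8 .
\]
Summing over $i$ and $J$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:count}]
Let $F_Q(z)$ be the set of $x$ for which some $I\in Q$ has $m_I^s\le0$, $\tilde Z_I^s\ge z$ and $N^s(\tau,|I|)\le K$. On $F_Q(u)$ we have $\max_{I\in Q}\langle h_I,x\rangle\ge u$. Since $0\le\langle h_I,h_J\rangle\le1$, subtracting $(u-\tau)h_J$ from $x$ lowers every $\tilde Z_I^s$ by an amount in $[0,u-\tau]$. In particular no count $N^s$ increases. Thus $F_Q(u)-(u-\tau)h_J\subset F_Q(\tau)$, and Lemma \ref{lem:shift} gives
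\[
\sum_Q\gamma(F_Q(u))\le e^7u^8e^{-(u^2-\tau^2)/2}\sum_Q\gamma(F_Q(\tau)).
\]
A point $x$ lies in at most $K$ of the sets $F_Q(\tau)$. To see this, choose a witnessing window in each such cell, and let $I$ be the shortest of them. All these cells are counted by $N^s(\tau,|I|)\le K$. So the last sum is at most $K$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:scales}]
Lemma \ref{lem:shift} with $\tau=0$ and $F'=\R^n$ gives $\P(\max_{I\in Q}s\xi_I\ge z)\le C(1+z_+)^8\psi(z)$ for all real $z$. We also have $(1+(z+\delta)_+)^8\psi(z+\delta)\le C\delta^{-8}\psi(z)$, because $\psi(z+\delta)\le e^{-\delta z}\psi(z)$ for $z\ge0$. Hence
\begin{equation}\label{EN}
\E N^s(\tau+\delta,c)\le C\delta^{-8}\sum_Q\psi\Big(\tau-\max_{I\in Q\cap\I_c}m_I\Big),
\end{equation}
where the sum runs over the cells that meet $\I_c$.

Fix $\ell$ and a residue of $r$ modulo $3$. Choose a maximizing window in each corresponding cell $Q_{\ell,r}$. These windows form a packing $\mathcal P$, so their contribution $w$ to the sum in \eqref{EN} is at most $W(\tau,c)$. We show that $w$ decays geometrically in $\ell$.

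Let $2^\ell\ge16(1+n/k_0)c$, and put $v=(1/c+1/k_0)^{1/2}$ and $D=D_n(\mu,c)_+$. Every $J\in\mathcal P$ has $v_J\le v/4$. Cut $J$ into windows $I$ with $c\le|I|<2c$. They satisfy $v/2\le v_I\le v$, and the triangle inequality gives
\[
v_Jm_J\le\sum_I\frac{|I|}{|J|}v_Im_I .
\]
Let $\beta=\max(1,-m_J)$ and call a piece $I$ good if $m_I\ge-\beta$. If the good pieces cover a fraction $\vartheta$ of $J$, the last display yields
\[
-\beta/4\le\vartheta D-(1-\vartheta)\beta/2,\qquad\text{so that}\qquad\vartheta\ge1/(4D+2).
\]
Thus $J$ has at least $2^\ell/(c(8D+4))$ good pieces. Each of them satisfies
\[
\psi(\tau-m_I)\ge\psi(\tau+\beta)\ge e^{-(\tau+1)^2/2}\psi(\tau-m_J).
\]
The good pieces of all $J\in\mathcal P$ again form a packing in $\I_c$. It follows that
\[
w\le W(\tau,c)\min(1,Rc2^{-\ell}),\qquad R=16(1+n/k_0)(1+D)e^{(\tau+1)^2/2}.
\]
For the smaller values of $\ell$ the minimum equals $1$, so this holds for all $\ell$. Summing over the three residues and over $\ell$ with $2^\ell>c/2$ bounds the sum in \eqref{EN} by $CW(\tau,c)\log R$. Finally $\log R\le C(1+\tau+D)^2$.
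\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:pack}]
Inserting $\tau=\Gamma-\varepsilon$ in \eqref{Gamma} gives $1+W(\Gamma-\varepsilon,c)\ge e^{\varepsilon\Gamma-\varepsilon^2/2}\to\infty$. Take a maximizing packing and remove the windows with $|I|/k_0>b_I^{-2}$. Their total weight is at most $\sum_I(|I|/k_0)b_I^2e^{-b_I^2/2}\le n/k_0$, which is bounded.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

Write $\Gamma=\Gamma_n(\mu_n,c)$. We may take $\eta_i=\epsilon_i/\sigma$.

\textbf{Power of the test.} Let $\nu_n\in\mathcal B_n(\mu_n,c,\theta_n)$, with window $I$. Then $D_n(\nu_n,|I|)\ge\theta_n$. At most two members of a packing in $\I_{|I|}$ meet $I$, and the other members have the same $m_J$ under $\nu_n$ and $\mu_n$. Hence $W_{\nu_n}(\tau,|I|)\le W_{\mu_n}(\tau,c)+2$, and
\[
\Gamma_n(\nu_n,|I|)^2\le\Gamma^2+2\log3 .
\]
Since the sequence $\nu_n$ is arbitrary, Theorem \ref{thm:main}(2) gives the claims on the power of \eqref{test} in both parts.

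\textbf{Impossibility in (2).} We use a truncated likelihood ratio, as in Ingster and Suslina (2003). Take the packing of Lemma \ref{lem:pack}. For $I\in\mathcal P_n$ add the constant $s_I\sigma v_I(\theta_n-m_I)$ to $\mu_n$ on the interval corresponding to $I$. The resulting function belongs to $\mathcal B_n(\mu_n,c,\theta_n)$. Its likelihood ratio with respect to $\mu_n$ is $L_I=\exp(\lambda_I\zeta_I-\lambda_I^2/2)$, where, uniformly in $I$,
\[
\lambda_I=\sqrt{1+|I|/k_0}\,(b_I+x+\varepsilon)=b_I+x+\varepsilon+o(1).
\]
Put $p_I=e^{-b_I^2/2}/w_n$, $L=\sum_Ip_IL_I$ and $\tilde L=\sum_Ip_IL_I\mathbf 1\{\zeta_I\le b_I\}$. Under $\mu_n$,
\[
\E\tilde L=\sum_Ip_I\Phi(b_I-\lambda_I)\to\rho:=\Phi(-x-\varepsilon).
\]
The summands of $\tilde L$ are independent and at most $1/w_n$, because $\lambda_Ib_I-\lambda_I^2/2\le b_I^2/2$. So $\operatorname{Var}\tilde L\le1/w_n\to0$, and for any tests
\[
\pi_n(\phi_n)\le\E(\phi_nL)\le\E(\phi_n\tilde L)+1-\E\tilde L\le\rho\,\E_{\mu_n}\phi_n+1-\rho+o(1).
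\]
Letting $\varepsilon\downarrow0$ gives the bound on the power and the lower bound $1-\Phi(x)$ for the sum of errors. For the test \eqref{test} this sum is at most $\alpha+1-\Phi(x)+o(1)$, and a diagonal argument provides $\alpha_n\to0$.

\textbf{Impossibility in (1).} Suppose that $\theta_n-\Gamma\le x$ along a subsequence. Passing to a further subsequence, either $\Gamma\to\infty$ or $\Gamma$ is bounded. In the first case part (2) applies, because $\mathcal B_n$ shrinks as $\theta$ grows. In the second case $\theta_n$ is bounded. Choose any $I\in\I_c$. On the corresponding interval replace $\mu_n$ once by $\mu_0^{t_0}+\Delta$ and once by $\mu_0^{t_0}+\Delta+\sigma v_I\theta_n$. The first function satisfies $H_0(\Delta)$ and the second belongs to $\mathcal B_n$. The two mean vectors have Euclidean distance $\sigma\theta_n\sqrt{1+|I|/k_0}=O(1)$. By the Neyman--Pearson lemma the power stays bounded away from $1$. \qed

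\subsection{Proof of Theorem \ref{thm:peak} and Proposition \ref{prop:BD}}

\begin{proof}[\bf Proof of Theorem \ref{thm:peak}]
Distances are measured in rescaled time. If $nh\ge c$ and $i\ge1$, at most $5inh/c$ windows of a packing in $\I_c$ come closer than $ih$ to $t_1$. Suppose that for a fixed $i_0$ and all integers $i\ge i_0$,
\begin{equation}\label{shell}
m_I\le-i^\kappa/C\quad\text{for all $I\in\I_c$ at distance at least $ih$ from $t_1$.}
\end{equation}
Summing over $i$ then gives $W(0,c)=O(nh/c)$. Put $v=(1/c+1/k_0)^{1/2}$. Below $c=o(n)$, so $v\sim c^{-1/2}$.

(a) Take $h=(\delta_n/A)^{1/\kappa}$ and $c=\lfloor nh\rfloor$. Then $c\ge c_n$ for large $n$, and the second line of \eqref{peak} gives $D_n(\mu_n,c)\ge\delta_n/(\sigma v)$. This tends to infinity because $n\delta_n^{2+1/\kappa}\to\infty$. If $i^\kappa\ge2A^3$, the first line of \eqref{peak} gives $m_I\le-i^\kappa\delta_n/(2A^2\sigma v)$ for the windows in \eqref{shell}. Hence $W(0,c)$ and $\Gamma_n(\mu_n,c)$ are bounded, and Theorem \ref{thm:main}(2) applies.

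(b) Truncate $\mu_n$ at the edges of the band on $(t_0,1]$. The result satisfies $H_0(\Delta)$. At most $O(n\delta_n^{1/\kappa}+1)$ means are changed, each by at most $A\delta_n$. The two mean vectors are at bounded distance, and the Neyman--Pearson lemma gives the claim.

(c) Condition \eqref{shell} holds with $h=c^{-1/(2\kappa)}$, and $nh/c=N_n$. So $\Gamma_n(\mu_n,c)^2\le2\log N_n+C$, and the minimizer $\tau$ in \eqref{Gamma} is $O(\sqrt{\log N_n})$. There are at least $N_n(1+\tau)^{-1/\kappa}/2$ disjoint windows of length $c$ that lie entirely within distance $h(1+\tau)^{-1/\kappa}$ of $t_1$. They have $m_I\ge-C/(1+\tau)$. Thus $W(\tau,c)\ge C^{-1}N_n(1+\tau)^{-1/\kappa}e^{-\tau^2/2}$, which gives $\Gamma_n(\mu_n,c)^2\ge2\log N_n-O(\log\log N_n)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:BD}]
Let $\rho_I=\max_{i\in I}|i/n-t_1|$. Then $|I|\le4n\rho_I$, and at least a quarter of the points of $I$ are at distance $\rho_I/2$ or more from $t_1$. By \eqref{peak} there is a constant $a>0$ with
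\[
|\bar\mu_I-\mu_0^{t_0}|-\Delta\le A\delta_n-2a\rho_I^\kappa .
\]
The quantity $\sqrt{|I|}(A\delta_n-a\rho_I^\kappa)$ is positive only if $\rho_I\le C\delta_n^{1/\kappa}$. It is therefore at most $C(n\delta_n^{2+1/\kappa})^{1/2}=o(\sqrt{\log n})$. With (A1) and $\hat\mu_0-\mu_0^{t_0}=O_\P(n^{-1/2})$ we obtain
\[
\hat T_{n,\Delta}\le\max_{I\in\I_{c_n}}\Big\{\sqrt{|I|}\,|\bar\eta_I|-a\sqrt{|I|}\rho_I^\kappa-\Gamma_n(|I|)\Big\}+o_\P(\sqrt{\log n}).
\]
Choose $0<\omega<1$ with $\omega\kappa<1/2-p$. If $\rho_I>n^{-\omega}$, then $\sqrt{|I|}\rho_I^\kappa$ exceeds a fixed positive power of $n$, whereas $\max_I\sqrt{|I|}|\bar\eta_I|=O_\P(\sqrt{\log n})$.

All other windows lie in one block of $n'\le3n^{1-\omega}$ indices. By Theorem 2.1 of D\"umbgen and Spokoiny (2001),
\[
\sup_{0\le s<t\le1}\Big\{\frac{|B(t)-B(s)|}{\sqrt{t-s}}-\sqrt{2\log\frac e{t-s}}\Big\}<\infty\quad\text{almost surely.}
\]
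By Brownian scaling, these windows satisfy $\sqrt{|I|}|\bar\eta_I|\le\Gamma_{n'}(|I|)+O_\P(1)$ uniformly. Moreover
\[
\Gamma_n(|I|)-\Gamma_{n'}(|I|)\ge\frac{\log(n/n')}{\sqrt{2\log(en)}},
\]
which is of order $\sqrt{\log n}$. Hence $\hat T_{n,\Delta}\to-\infty$.

The critical value of the test (2.13) of BD is stochastically bounded. The estimated extremal sets of their test (2.15) are nonempty at every scale. So the bootstrap maximum includes the window $(k_0,n]$, whose term is conditionally Gaussian with stochastically bounded mean and variance. This critical value is therefore also bounded below in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

For $f:[0,1]\to\R$ put $\mu_f(t)=\Delta(1-f(1-t))\mathbf 1\{t>t_0\}$. Let $\mathcal K$ be the set of $1$-Lipschitz functions with $x^2/4\le f(x)\le x$. It is complete in the supremum norm, and $\mu_f$ has $d_\infty=\Delta$ for every $f\in\mathcal K$.

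Fix an integer $M\ge1$ and put $\lambda^2=3M^{5/2}\Delta^2/\sigma^2$. By Montel's theorem and the identity theorem there is $\varepsilon>0$ with the following property. If $\chi$ is entire, $|\chi(z)|\le\exp(\lambda^2(\operatorname{Im}z)^2/2)$ and $|\chi-\alpha|\le2\varepsilon$ on $[0,1]$, then $|\chi(-1)-\alpha|\le1/M$.

The closed sets $\{f\in\mathcal K:|\E_{\mu_f}\phi_n-\alpha|\le\varepsilon\text{ for all }n\ge N\}$, $N\in\mathbb N$, cover $\mathcal K$. By Baire's theorem one of them contains a nonempty relatively open set $\mathcal O$. Take $f_1\in\mathcal O$. For small $\rho>0$ the function
\[
f_0(x)=\min\{f_1(x),\max(x^2/4,x-\rho)\}
\]
also lies in $\mathcal O$, and it equals $x^2/4$ on $[0,\rho]$. Define
\[
f_{n,z}(x)=f_0(x)+z\,(Mn^{-2/5}-x^2/4)_+,
\]
and let $\chi_n(z)$ be the rejection probability of $\phi_n$ under $\mu_{f_{n,z}}$. Then
\[
\chi_n(z)=\E_{\mu_{f_0}}\big[\phi_n\exp(z\lambda_n\zeta_n-z^2\lambda_n^2/2)\big]
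\]
with $\zeta_n$ standard normal and $0\le\lambda_n\le\lambda$. So $\chi_n$ extends to an entire function that obeys the growth bound above.

For large $n$ and all $z\in[0,1]$ the function $\min(f_{n,z}(x),x)$ lies in $\mathcal O$. It differs from $f_{n,z}$ only for $x\le Mn^{-2/5}$, and by at most $Mn^{-2/5}$. The corresponding mean vectors have squared distance $O(n^{-1/5})$, so the total variation distance of the two laws tends to $0$ uniformly in $z$. Hence $|\chi_n-\alpha|\le2\varepsilon$ on $[0,1]$, and therefore $|\chi_n(-1)-\alpha|\le1/M$, for all large $n$.

We have $x^2/4-Mn^{-2/5}\le f_{n,-1}(x)\le1$, and $f_{n,-1}(x)\le-Mn^{-2/5}/2$ if $x^2\le Mn^{-2/5}$. So $\mu_{f_{n,-1}}$ satisfies \eqref{peak} with $t_1=1$, $\kappa=2$, $\delta_n=\Delta Mn^{-2/5}/2$ and $A=\max(2,4/\Delta,\Delta/2)$. Since $A$ does not depend on $M$, the theorem follows by letting $M=M_n\to\infty$ slowly enough. \qed

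\subsection{An estimate of the long run variance}\label{sec:var}

We use a median of difference-based estimators in the style of Wu and Zhao (2007). Let $l=\lceil n^{1/3}\rceil$ and $K=\lceil\log^3n\rceil$. Starting from the first observation, form $R=\lfloor k_0/(2lK)\rfloor$ consecutive groups, each consisting of $2K$ blocks of length $l$. Let $U_{i,1},\dots,U_{i,2K}$ be the block sums of the data in group $i$. Define
\[
\hat\sigma_i^2=\frac1{2lK}\sum_{j=1}^K(U_{i,2j}-U_{i,2j-1})^2,\qquad\hat\sigma=\operatorname{median}(\hat\sigma_1,\dots,\hat\sigma_R).
\]

\begin{lemma}
Under (A1), $\hat\sigma=\sigma+o_\P(1/\log n)$ uniformly over $\mathcal M_V$.
\end{lemma}

\begin{proof}
Let $\tilde\sigma_i$ be the same statistic computed from the errors, and let $V_i$ be the variation of $\mu$ over group $i$. Since $\hat\sigma_i$ is a seminorm of the data, $|\hat\sigma_i-\tilde\sigma_i|\le\sqrt l\,V_i$. At least three quarters of the groups have $V_i\le4V/R$, and for them this bound is $O(n^{-1/2}\log^3n)$.

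By (A1), $\tilde\sigma_1=\sigma(\chi^2_K/K)^{1/2}+O_\P((lK)^{1/2-p}l^{-1/2})=\sigma+O_\P(\log^{-3/2}n)$, where $\chi^2_K$ is a chi-square variable. By stationarity all $\tilde\sigma_i$ have the same law. Markov's inequality shows that the fraction of groups with $|\tilde\sigma_i-\sigma|>\log^{-5/4}n$ is $o_\P(1)$. So, with probability tending to one, more than half of the $\hat\sigma_i$ are within $2\log^{-5/4}n$ of $\sigma$, and then so is their median.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Adapting to effective multiplicity in the winner's curse problem (2026). Preprint, arXiv:2612.38403.
\item Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.
\item Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. \emph{Journal of Econometrics}, 186:51--65.
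\item Armstrong, T. B. and Chan, H. P. (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics}, 194:24--43.
\item Aue, A. and Horv\'ath, L. (2013). Structural breaks in time series. \emph{Journal of Time Series Analysis}, 34:1--16.
\item Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{The Annals of Statistics}, 29:1165--1188.
\item B\"ucher, A., Dette, H., and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. \emph{The Annals of Statistics}, 49:3583--3617.
\item Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statistica Sinica}, 23:409--428.
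\item Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory}, 34:186--227.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{The Annals of Statistics}, 29:124--152.
\item Ellis, J. L., Pecanka, J., and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics}, 21:e65--e79.
\item Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. \emph{Journal of the Royal Statistical Society, Series B}, 76:495--580.
\item Heinrichs, F. (2026). Testing for stable intervals in non-stationary time series. arXiv:2608.24194.
\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item K\"ohne, J. and Mies, F. (2025). At the edge of Donsker's theorem: Asymptotics of multiscale scan statistics. arXiv:2506.05112.
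\item Page, E. S. (1955). A test for a change in a parameter occurring at an unknown point. \emph{Biometrika}, 42:523--527.
\item Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. \emph{Statistical Methods in Medical Research}, 30:976--993.
\item Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. \emph{Journal of the Royal Statistical Society, Series B}, 69:391--410.
\item Zhao, Q., Small, D. S., and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{Journal of the American Statistical Association}, 114:1291--1304.
\end{list}

\end{document}
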